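# VARIATION INEQUALITIES FOR MINIMUM NORM ALGORITHMS AND HALPERN'S ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou and Yao gave an implicit and an explicit algorithm for the minimum norm common solution of a monotone inclusion and a fixed point problem in a Hilbert space. Neither has a uniform rate of convergence. We prove uniform variation inequalities for both. Suppose that the explicit algorithm has a constant resolvent parameter, a constant relaxation parameter $\beta$, and a convex null sequence $\{\alpha_n\}$ with doubling differences such that $(1-\beta)n\alpha_n\to\gamma\in[0,\infty]$. Then the $r$-variation of its iterates is bounded uniformly in the operators if and only if $r\ge2$ and $r\gamma>1$. In particular, Halpern's iteration with coefficients $1/(n+2)$ satisfies a $2$-variation inequality for all nonexpansive mappings with a fixed point, in Hilbert and in Hadamard spaces. This extends an ergodic inequality of Jones, Ostrovskii and Rosenblatt to nonlinear mappings. In uniformly convex and uniformly smooth Banach spaces we obtain an explicit exponential bound on the number of fluctuations of this iteration.

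*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 47H25.

*Key words and phrases.* Maximal monotone operator, nonexpansive mapping, minimum norm, Halpern iteration, variation inequality, metastability.

## 1. Introduction

When a problem has many solutions, as constrained inverse problems often do, one usually asks for the solution of least norm. If the operators are defined on a convex set which does not contain the origin, the obvious algorithms need the projection onto that set. Building on [14], Yao, Liou and Yao showed that a resolvent can take the place of this projection.

**Theorem 1.1** ([16]). *Let $C$ be a closed convex subset of a real Hilbert space $H$. Let $S:C\to C$ be nonexpansive, $A:C\to H$ be $\kappa$-inverse strongly monotone, and $B$ be maximal monotone with domain in $C$. Suppose that $\Omega=F(S)\cap(A+B)^{-1}0$ is nonempty, and let $\tilde x$ be its element of least norm.*

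(i) *If $0<\lambda<2\kappa$, then the net defined by*
$$z_t=SJ^B_\lambda\big((1-t)z_t-\lambda Az_t\big),\qquad 0<t<1-\frac{\lambda}{2\kappa},\tag{1.1}$$
*converges strongly to $\tilde x$ as $t\to0$.*

(ii) *Let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Let $\{\beta_n\}$ and $\{\lambda_n/(1-\alpha_n)\}$ lie in compact subsets of $(0,1)$ and $(0,2\kappa)$, respectively, and let $\lambda_{n+1}-\lambda_n\to0$. Then, for every $x_0\in C$, the sequence*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)SJ^B_{\lambda_n}\big((1-\alpha_n)x_n-\lambda_nAx_n\big)\tag{1.2}$$
*converges strongly to $\tilde x$.*

We ask what can be said about this convergence without knowing the operators. For a family $x=\{x_i\}$ indexed by real numbers and $1\le r<\infty$, the *$r$-variation* is
$$V_r(x)=\sup_{i_0<\dots<i_m}\Big(\sum_{k=1}^m\|x_{i_k}-x_{i_{k-1}}\|^r\Big)^{1/r}.$$
An *$\varepsilon$-fluctuation* is a pair $i<i'$ with $\|x_i-x_{i'}\|\ge\varepsilon$. Let $N_\varepsilon(x)$ be the supremum of the lengths of chains $i_1<i_1'\le i_2<i_2'\le\cdots$ of such pairs. Then $N_\varepsilon(x)\le(V_r(x)/\varepsilon)^r$. The same definitions apply in any metric space.

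**Remark 1.2.** There is no uniform rate for $\|z_t-\tilde x\|$ or $\|x_n-\tilde x\|$, even on the real line, because $S$ may be arbitrarily close to the identity. The sharp rates known for Halpern's iteration [11] concern the fixed point residual, which does not control the distance to the limit.

**Remark 1.3.** The uniform information known about the iterates of such algorithms takes the form of rates of *metastability*; see [2, 3, 7, 8, 10]. A rate of metastability locates one long interval on which the sequence is almost constant. A bound on $N_\varepsilon$ is stronger [9], since it controls the whole trajectory. To our knowledge, no such bound has been available for nonlinear mappings, even for Halpern's iteration in a Hilbert space.

**Remark 1.4.** If $T$ is a linear contraction of $H$, then Halpern's iterates
$$w_0=u,\qquad w_{n+1}=\frac1{n+2}\,u+\frac{n+1}{n+2}\,Tw_n\tag{1.3}$$
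are the ergodic averages of $u$. Jones, Ostrovskii and Rosenblatt [6] proved by spectral theory that $V_2(w)\le25\|u\|$ in this case. Avigad and Rute [1] treated linear operators in uniformly convex spaces. Wittmann [15] proved that (1.3) converges strongly for every nonexpansive $T$ with a fixed point, which is a nonlinear mean ergodic theorem. It is natural to ask whether the variation inequality also survives without linearity.

We call a sequence $\{\alpha_n\}$ *regular* if $\alpha_n\to0$ and the differences $\delta_n=\alpha_n-\alpha_{n+1}$ are positive, nonincreasing, and satisfy $\delta_n\le K\delta_{2n}$ for some constant $K$. Positive multiples of $(n+2)^{-\theta}$, $\theta>0$, and of $1/((n+2)\log(n+2))$ are regular.

Consider (1.2) with constant $\beta_n=\beta$ and $\lambda_n=\lambda$, and with a regular sequence such that $(1-\beta)n\alpha_n\to\gamma\in[0,\infty]$. We shall prove that an inequality
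$$V_r(x)\le c\,\max\{\|x_0-\tilde x\|,\|\tilde x\|\}\tag{1.4}$$
with $c$ independent of $H,C,S,A,B$ and $x_0$ holds exactly when $r\ge2$ and $r\gamma>1$. For $\gamma>1/2$ the number of $\varepsilon$-fluctuations is therefore $O(\varepsilon^{-2})$, and this order is optimal. In the last section we answer the question of Remark 1.4 affirmatively, and we bound the fluctuations of (1.3) in uniformly convex and uniformly smooth Banach spaces.

## 2. Preliminaries

A mapping $S$ is nonexpansive if $\|Sx-Sy\|\le\|x-y\|$, and $F(S)$ denotes its fixed point set. A mapping $A$ is $\kappa$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$. The resolvent $J^B_\lambda=(I+\lambda B)^{-1}$ of a maximal monotone operator is a nonexpansive mapping of $H$ into the domain of $B$. The zeros of $A+B$ are the fixed points of $J^B_\lambda(I-\lambda A)$.

In Sections 2 and 3, the objects $H,C,S,A,B,\tilde x$ are as in Theorem 1.1. We fix $\lambda\in(0,2\kappa)$ and $\beta\in[0,1)$, and put
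$$b=1-\beta,\qquad \tau=1-\frac{\lambda}{2\kappa}.$$
If $A=0$, any $\lambda>0$ is allowed and one may take $\tau=1$. For $s,t\in[0,\tau)$ and $x\in C$, define
$$M_tx=\beta x+bSJ^B_\lambda\big((1-t)x-\lambda Ax\big),$$
$$\phi_t(x)=\Big(1-\frac t\tau\Big)\|x\|^2,\qquad q(t,s)=1-b\Big(t+s-\frac{ts}\tau\Big).$$
Note that $M_0\tilde x=\tilde x$ and
$$0\le q(t,s)\le1-b\max\{t,s\}.\tag{2.1}$$

The first lemma contains all that we need to know about the operators.

**Lemma 2.1.** *For all $x,y\in C$ and $s,t\in[0,\tau)$,*
$$\|M_tx-M_sy\|^2\le q(t,s)\|x-y\|^2+b(t-s)\big(\phi_s(y)-\phi_t(x)\big).\tag{2.2}$$

*Proof.* Put $v=tx-sy$ and $w=Ax-Ay$. Since $SJ^B_\lambda$ is nonexpansive and $\|\cdot\|^2$ is convex,
$$\|M_tx-M_sy\|^2\le\beta\|x-y\|^2+b\|x-y-v-\lambda w\|^2.$$
Inverse strong monotonicity gives
$$\begin{aligned}\|x-y-v-\lambda w\|^2&\le\|x-y-v\|^2+2\lambda\langle v,w\rangle-\lambda(2\kappa-\lambda)\|w\|^2\\&\le\|x-y-v\|^2+\frac{\lambda}{2\kappa-\lambda}\|v\|^2\\&=\|x-y\|^2-2\langle v,x-y\rangle+\frac1\tau\|v\|^2.\end{aligned}$$
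If $A=0$ and $\tau=1$, the first and last expressions are equal. It remains to insert the identities
$$2\langle v,x-y\rangle=(t+s)\|x-y\|^2+(t-s)(\|x\|^2-\|y\|^2),$$
$$\|v\|^2=ts\|x-y\|^2+(t-s)(t\|x\|^2-s\|y\|^2).\qquad\square$$

**Lemma 2.2.** *For $m\le k<n$, let $f_k\ge0$ be nondecreasing and $g_k\ge0$ be nonincreasing. If $0\le u_k\le U$ for $m\le k\le n$, then*
$$\sum_{k=m}^{n-1}f_kg_k(u_k-u_{k+1})\le f_{n-1}g_mU.$$

*Proof.* By summation by parts, the sum is at most
$$f_mg_mu_m+\sum_{k=m+1}^{n-1}(f_kg_k-f_{k-1}g_{k-1})u_k.$$
Now use $f_kg_k-f_{k-1}g_{k-1}\le(f_k-f_{k-1})g_m$. $\square$

The following division into long and short variations is standard in ergodic theory; see [5].

**Lemma 2.3.** *Let $r\ge2$, and let $s_j$ be the $r$-variation of $\{x_n:2^j\le n\le2^{j+1}\}$. Then*
$$V_r(x_n:n\ge2^{j_0})\le V_2(x_{2^j}:j\ge j_0)+2\Big(\sum_{j\ge j_0}s_j^2\Big)^{1/2}.$$

*Proof.* Cut each interval of a partition at the smallest and the largest power of two which it contains, if there are any. The middle pieces do not overlap, and their endpoints are powers of two. The left pieces and the uncut intervals do not overlap, and each lies in a block $[2^j,2^{j+1}]$. The same holds for the right pieces. Apply Minkowski's inequality and $\|\cdot\|_{\ell^r}\le\|\cdot\|_{\ell^2}$. $\square$

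## 3. Main results

We begin with the implicit algorithm. By (2.1) and (2.2), $M_t$ is a strict contraction for $0<t<\tau$. Its fixed point is the point $z_t$ of (1.1). The monotonicity argument below goes back to Halpern [4] in the case $A=0$, $B=0$.

**Theorem 3.1.** *The function $E(t)=\phi_t(z_t)$ is nonincreasing on $(0,\tau)$, and*
$$\|z_t-\tilde x\|^2+E(t)\le\|\tilde x\|^2.\tag{3.1}$$
*For $0<s<t<\tau$,*
$$\|z_t-z_s\|^2\le\Big(1-\frac st\Big)\big(E(s)-E(t)\big).\tag{3.2}$$
*Consequently $V_2(z)\le\|\tilde x\|$, and the length of the curve $z$ over $[s,t]$ is at most*
$$\big[(E(s)-E(t))\log(t/s)\big]^{1/2}.$$

*Proof.* Taking $x=z_t$ and $y=z_s$ in (2.2), we get
$$\Big(t+s-\frac{ts}{\tau}\Big)\|z_t-z_s\|^2\le(t-s)\big(E(s)-E(t)\big).$$
The factor on the left is at least $t$. This proves the monotonicity and (3.2). The choice $s=0$, $y=\tilde x$ gives (3.1). Summing (3.2) over a partition yields $V_2(z)\le\|\tilde x\|$. The length estimate follows from (3.2), the inequality $1-s/t\le\log(t/s)$ and the Cauchy–Schwarz inequality. $\square$

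The explicit algorithm has no such monotone energy, since its iterates may spiral around the limit. In the next proof the increments of $E$ play the part which the spectral measure plays in the linear theory.

**Theorem 3.2.** *Let $\{\alpha_n\}\subset(0,\tau)$ be regular, and put $\gamma=(1-\beta)\liminf_n n\alpha_n$. Let $x_0\in C$ and*
$$x_{n+1}=\beta x_n+(1-\beta)SJ^B_\lambda\big((1-\alpha_n)x_n-\lambda Ax_n\big),\qquad n\ge0.\tag{3.3}$$
*Put $R=\max\{\|x_0-\tilde x\|,\|\tilde x\|\}$. If $2\le r<\infty$ and $r\gamma>1$, then*
$$V_r(x)\le cR\qquad\text{and}\qquad\sum_{j\ge0}\ \max_{2^j\le n\le2^{j+1}}\|x_n-z_{\alpha_n}\|^2\le cR^2,$$
*where $c$ depends only on $r,\beta,\tau$ and $\{\alpha_n\}$.*

*Proof.* Fix $\sigma$ with $1/r<\sigma<\gamma$, and choose $j_0\ge1$ such that
$$b\alpha_n\Big(1-\frac{\alpha_n}{\tau}\Big)\ge\frac\sigma n\qquad(n\ge2^{j_0}).$$
Below, $c$ denotes constants which depend only on $r,\sigma,K$ and $j_0$.

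For $2^{j_0}\le k\le l$ we have $\alpha_k\alpha_l\le\alpha_k^2$, and hence
$$q(\alpha_k,\alpha_l)\le1-\frac\sigma k-\frac\sigma l\le\exp\Big(-\frac\sigma k-\frac\sigma l\Big).$$
Therefore, for $2^{j_0}\le m\le n$ and $h\ge0$,
$$Q_h(m,n):=\prod_{k=m}^{n-1}q(\alpha_k,\alpha_{k+h})\le\Big(\frac mn\Big)^\sigma\Big(\frac{m+h}{n+h}\Big)^\sigma.\tag{3.4}$$

We have $x_{n+1}=M_{\alpha_n}x_n$. By (2.2) with $s=0$,
$$\|x_{n+1}-\tilde x\|^2\le(1-b\alpha_n)\|x_n-\tilde x\|^2+b\alpha_n\|\tilde x\|^2.$$
Thus $\|x_n-\tilde x\|\le R$ for all $n$. Write
$$y_n=z_{\alpha_n},\qquad E_n=E(\alpha_n),\qquad e_n=\|x_n-y_n\|,\qquad\varphi_n=\phi_{\alpha_n}(x_n).$$
By Theorem 3.1, $\{E_n\}$ is a nondecreasing sequence in $[0,R^2]$, and $e_n\le2R$.

*Step 1. The distance from the sequence to the net.* We use a familiar comparison; cf. [12]. Regularity gives
$$\alpha_n=\sum_{k\ge n}\delta_k\le K\sum_{k\ge n}\delta_{2k}\le K\alpha_{2n}.$$
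Put $\ell_j=\sum_{2^j\le k<2^{j+1}}\|y_{k+1}-y_k\|$. By Theorem 3.1,
$$\ell_j^2\le(E_{2^{j+1}}-E_{2^j})\log K,\qquad\text{so}\qquad\sum_j\ell_j^2\le R^2\log K.$$
Since $M_{\alpha_n}y_n=y_n$, inequality (2.2) gives
$$e_{n+1}\le q(\alpha_n,\alpha_n)^{1/2}e_n+\|y_{n+1}-y_n\|.$$
By (3.4), for $j\ge j_0$,
$$e_{2^{j+1}}\le2^{-\sigma}e_{2^j}+\ell_j,\qquad\max_{2^j\le n\le2^{j+1}}e_n\le e_{2^j}+\ell_j.$$
The first inequality shows that
$$\Big(\sum_{j\ge j_0}e_{2^j}^2\Big)^{1/2}\le\frac{2+\sqrt{\log K}}{1-2^{-\sigma}}\,R.$$
This proves the second assertion of the theorem. Together with $V_2(z)\le R$, it also gives
$$V_2(x_{2^j}:j\ge j_0)\le cR.\tag{3.5}$$

For $j\ge j_0$ and $N=2^j$, put
$$\omega_j=\max_{N\le n\le4N}e_n^2+E_{4N}-E_{N/2}.$$
Then
$$\sum_{j\ge j_0}\omega_j\le cR^2.\tag{3.6}$$
By (3.2) and the triangle inequality, for $n,n'\in[N,4N]$ and $m\in[N/2,4N]$,
$$\|x_n-y_m\|^2\le2\omega_j,\qquad\|x_n-x_{n'}\|^2\le5\omega_j.\tag{3.7}$$

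*Step 2. Increments of a fixed lag within one block.* Fix $h\ge1$ and put $D_k=\|x_{k+h}-x_k\|^2$. Let $j\ge j_0$, $N=2^j\ge h$ and $N\le n\le2N$. We claim that
$$D_n\le Q_h(N,n)D_N+(3K^2+4)\frac hN\,\omega_j.\tag{3.8}$$

We may assume that $n>N$. For $N\le k<n$, put
$$\Delta_k=\alpha_k-\alpha_{k+h},\qquad W_k=Q_h(k+1,n).$$
By (2.2),
$$D_{k+1}\le q(\alpha_k,\alpha_{k+h})D_k+b\Delta_k(\varphi_{k+h}-\varphi_k).$$
Hence
$$D_n\le Q_h(N,n)D_N+\sum_{k=N}^{n-1}W_k\Delta_k\,b(\varphi_{k+h}-\varphi_k).\tag{3.9}$$

To estimate the last sum, we compare the sequence with one later and one earlier point of the net. Put
$$u_k=\|x_{k+h}-y_{4N}\|^2,\qquad v_k=\|x_k-y_{N/2}\|^2.$$
By (3.7), both are at most $2\omega_j$ for $N\le k\le n$. By (2.2) and $q\le1$,
$$u_{k+1}\le u_k-b(\alpha_{k+h}-\alpha_{4N})(\varphi_{k+h}-E_{4N}),$$
$$v_{k+1}\le v_k-b(\alpha_{N/2}-\alpha_k)(E_{N/2}-\varphi_k).$$
Since $E_{4N}-E_{N/2}\le\omega_j$, it follows that
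$$b(\varphi_{k+h}-\varphi_k)\le\frac{u_k-u_{k+1}}{\alpha_{k+h}-\alpha_{4N}}+\frac{v_k-v_{k+1}}{\alpha_{N/2}-\alpha_k}+b\omega_j.\tag{3.10}$$

The sequence $\{W_k\}$ is nondecreasing and lies in $[0,1]$. The sequence $\{\Delta_k\}$ is nonincreasing and $\Delta_k\le h\delta_N$. Since $k+h\le3N$, regularity also gives
$$\alpha_{k+h}-\alpha_{4N}\ge N\delta_{4N}\ge\frac{N\delta_N}{K^2},\qquad\alpha_{N/2}-\alpha_k\ge\frac{N\delta_N}2.$$
Lemma 2.2 with $f_k=W_k/(\alpha_{k+h}-\alpha_{4N})$ and $g_k=\Delta_k$ yields
$$\sum_kW_k\Delta_k\frac{u_k-u_{k+1}}{\alpha_{k+h}-\alpha_{4N}}\le2K^2\frac hN\,\omega_j.$$
The same lemma with $f_k=W_k$ and $g_k=\Delta_k/(\alpha_{N/2}-\alpha_k)$ yields
$$\sum_kW_k\Delta_k\frac{v_k-v_{k+1}}{\alpha_{N/2}-\alpha_k}\le4\frac hN\,\omega_j.$$
Finally, (2.1) gives $W_k\le(1-b\alpha_{2N})^{n-1-k}$, and $\alpha_{2N}\ge N\delta_{4N}\ge N\delta_N/K^2$. Thus
$$b\omega_j\sum_kW_k\Delta_k\le\frac{h\delta_N}{\alpha_{2N}}\,\omega_j\le K^2\frac hN\,\omega_j.$$
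These three estimates, with (3.9) and (3.10), prove (3.8).

*Step 3. Passing through successive blocks.* Let $J\ge j_0$ and $2^J\le n<n+h\le2^{J+1}$. Let $i$ be the least integer such that $i\ge j_0$ and $2^i\ge h$. Then $i\le J$ and $h2^{-i}\ge2^{-j_0}$. By (3.7),
$$D_{2^i}\le5\omega_i\le c\,h2^{-i}\omega_i.$$
Apply (3.8) successively for $j=i,\dots,J$. For $2^i\le m\le n$, inequality (3.4) gives $Q_h(m,n)\le2^\sigma(m/n)^{2\sigma}$. We obtain
$$\|x_{n+h}-x_n\|^2\le c\sum_{j=j_0}^J2^{-2\sigma(J-j)}\min\{1,h2^{-j}\}\,\omega_j.\tag{3.11}$$

*Step 4. Summation.* Consider a partition of $[2^J,2^{J+1}]$ with gaps $h_1,h_2,\dots$. Since $r\ge2$,
$$\sum_k\min\{1,h_k2^{-j}\}^{r/2}\le\sum_kh_k2^{-j}\le2^{J-j}.$$
Let $s_J$ be as in Lemma 2.3. By (3.11) and Minkowski's inequality in $\ell^{r/2}$,
$$s_J^2\le c\sum_{j=j_0}^J2^{-2(\sigma-1/r)(J-j)}\omega_j.$$
As $\sigma>1/r$, it follows from (3.6) that $\sum_{J\ge j_0}s_J^2\le cR^2$. Lemma 2.3 and (3.5) now give $V_r(x_n:n\ge2^{j_0})\le cR$. The first $2^{j_0}$ steps add at most $2^{j_0+1}R$. $\square$

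Next we show that both restrictions on $r$ are necessary.

**Theorem 3.3.** *Let $\{\alpha_n\}\subset(0,1)$ tend to zero. Consider (3.3) with $C=H$, $A=0$, $B=0$ and $x_0=0$.*

(i) *For every $d\ge1$ there is an affine nonexpansive mapping $S$ of $\mathbb R^d$ such that $\|\tilde x\|=1$ and $N_\varepsilon(x)\ge d$ for $\varepsilon=1/(2\sqrt d)$.*

(ii) *Suppose that $(1-\beta)n\alpha_n\to\gamma\in[0,1)$ and $r\gamma\le1$. Then $V_r(x)$ is unbounded as $S$ ranges over the nontrivial rotations of the plane $\mathbb C$ about the point $1$. If $\gamma=0$, then even $N_1(x)$ is unbounded.*

*Proof.* (i) For $0<\mu<1$, consider $S\xi=\mu+(1-\mu)\xi$ on $\mathbb R$. The iterates satisfy
$$1-\xi_{n+1}=(1-b\mu)(1-\xi_n)+b(1-\mu)\alpha_n\xi_n.$$
Hence $0\le\xi_n\le\min\{1,n\mu\}$ and $\xi_n\to1$.

Put $n_0=0$. For $k=1,\dots,d$, choose $\mu_k\in(0,1)$ with $n_{k-1}\mu_k\le1/4$. Then choose $n_k>n_{k-1}$ such that the iterate corresponding to $\mu_k$ is at least $3/4$ at time $n_k$. Define
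$$(Sx)_k=\mu_kd^{-1/2}+(1-\mu_k)x_k.$$
The unique fixed point has norm one. Between the times $n_{k-1}$ and $n_k$, the $k$-th coordinate of the iterate changes by at least $1/(2\sqrt d)$.

(ii) Let $L$ be large, $\theta=1/(bL)$ and $Sx=1+e^{i\theta}(x-1)$. Put $m_j=\beta+b(1-\alpha_j)e^{i\theta}$. Then $|m_j|\le1$ and
$$x_n=b(1-e^{i\theta})\sum_{k=1}^n\ \prod_{j=k}^{n-1}m_j.$$
For fixed $0<u<s$ we have $m_j=1+i/L-b\alpha_j+O(L^{-2})$, uniformly for $uL\le j\le sL$. The product over these $j$ therefore tends to $e^{i(s-u)}(u/s)^\gamma$ as $L\to\infty$. By dominated convergence,
$$x_{\lfloor sL\rfloor}\to X(s):=-i\int_0^se^{i(s-u)}(u/s)^\gamma\,du.$$
If $\gamma=0$, then $X(s)=1-e^{is}$. If $0<\gamma<1$, integration by parts gives
$$X(s)=1-\gamma s^{-\gamma}e^{is}\int_0^su^{\gamma-1}e^{-iu}\,du,$$
and the last integral tends to $\Gamma(\gamma)e^{-i\pi\gamma/2}$ as $s\to\infty$. In both cases,
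$$|X((k+1)\pi)-X(k\pi)|\sim2\Gamma(\gamma+1)(k\pi)^{-\gamma}.$$
Thus $V_r(X)=\infty$ if $r\gamma\le1$, and these increments equal $2$ if $\gamma=0$. Any finitely many of them are limits of increments of $\{x_n\}$, which proves both assertions. $\square$

**Corollary 3.4.** *Let $\{\alpha_n\}\subset(0,\tau)$ be regular, let $(1-\beta)n\alpha_n\to\gamma\in[0,\infty]$, and let $1\le r<\infty$. The algorithm (3.3) satisfies (1.4) with a constant independent of $H,C,S,A,B$ and $x_0$ if and only if*
$$r\ge2\qquad\text{and}\qquad r\gamma>1.$$

*Proof.* Sufficiency is Theorem 3.2. If $r<2$, Theorem 3.3(i) gives $V_r(x)\ge\frac12d^{1/r-1/2}$, which is unbounded. If $r\ge2$ and $r\gamma\le1$, Theorem 3.3(ii) applies. $\square$

**Corollary 3.5.** *In the setting of Theorem 3.2, suppose that $\gamma>1/2$, and let $c$ be the constant for $r=2$. Then*
$$N_\varepsilon(x)\le m:=\lfloor c^2R^2/\varepsilon^2\rfloor.$$
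*Moreover, let $g:\mathbb N\to\mathbb N$ and $\tilde g(n)=n+g(n)$. There is $n\le\tilde g^{(m)}(0)$ such that $\|x_k-x_l\|<\varepsilon$ for all $k,l\in[n,n+g(n)]$.*

*Proof.* The first assertion follows from $V_2(x)\le cR$. Hence one of the $m+1$ intervals $[\tilde g^{(i)}(0),\tilde g^{(i+1)}(0)]$, $0\le i\le m$, contains no $\varepsilon$-fluctuation. $\square$

**Remark 3.6.** The hypotheses of Theorem 1.1 alone give no bound on the number of fluctuations. For $\alpha_n\sim1/(n\log n)$ this follows from Theorem 3.3(ii).

Even when $n\alpha_n\to\infty$, neither the regularity of $\{\alpha_n\}$ nor the constancy of $\lambda_n$ can simply be dropped. On $\mathbb R$, take $S=I$, $B=0$, $x_0=0$ and $Ax=\mu(x-1)$, where $\mu=L^{-1/2}$ and $L$ is large. Put
$$a_n=(n+16)^{-1/2},\qquad p_n=1+\tfrac13\sin n^{1/4}.$$
Let $(\alpha_n,\lambda_n)$ be either $(a_n,p_n)$ or $(a_n/p_n,1)$. In both cases
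$$x_{n+1}=x_n-b(\alpha_n+\lambda_n\mu)(x_n-\xi_n),\qquad\xi_n=\frac{p_n\mu}{a_n+p_n\mu}.$$
On $[L/2,2L]$ we have $|\xi_{n+1}-\xi_n|=O(L^{-3/4})$, while $\alpha_n+\lambda_n\mu\ge\frac23L^{-1/2}$. Therefore $|x_n-\xi_n|=O(L^{-1/4})$ on $[L,2L]$. On that interval, the number of oscillations of $\xi_n$ of a fixed size is of order $L^{1/4}$.

## 4. Applications

We first consider equilibrium problems, as in [16]. Let $G:C\times C\to\mathbb R$ satisfy $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$. Suppose that $G$ is upper semicontinuous along segments in its first variable, and convex and lower semicontinuous in its second. Put
$$EP(G)=\{x\in C:G(x,y)\ge0\text{ for all }y\in C\}.$$
For $x\in H$ and $\lambda>0$, let $T_\lambda x$ be the unique $z\in C$ such that $\lambda G(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. Then $T_\lambda$ is the resolvent of a maximal monotone operator with domain in $C$ and zero set $EP(G)$; see [14] or [16, Lemma 4.3]. Theorem 3.2 with $A=0$ gives the following result.

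**Corollary 4.1.** *Let $S:C\to C$ be nonexpansive with $F(S)\cap EP(G)\ne\emptyset$, and let $\tilde x$ be the element of least norm in this set. Let $\beta\in[0,1)$, and let $\{\alpha_n\}\subset(0,1)$ be regular with $(1-\beta)\liminf n\alpha_n>1/2$. Then, for every $x_0\in C$, the sequence*
$$x_{n+1}=\beta x_n+(1-\beta)ST_\lambda\big((1-\alpha_n)x_n\big)$$
*satisfies (1.4) with $r=2$ and a constant depending only on $\beta$ and $\{\alpha_n\}$.*

We now return to Remark 1.4. A Hadamard space is a complete CAT(0) space; closed convex subsets of Hilbert spaces are examples. We write $tu\oplus(1-t)x$ for the point of the geodesic $[u,x]$ at distance $t\,d(u,x)$ from $x$.

**Theorem 4.2.** *Let $T$ be a nonexpansive self-mapping of a Hadamard space with a fixed point $p$. Let $\{\alpha_n\}\subset(0,1)$ be regular, and put*
$$w_0=u,\qquad w_{n+1}=\alpha_nu\oplus(1-\alpha_n)Tw_n.$$
*If $2\le r<\infty$ and $r\liminf n\alpha_n>1$, then $V_r(w)\le c\,d(u,p)$, where $c$ depends only on $r$ and $\{\alpha_n\}$. In particular, for $\alpha_n=1/(n+2)$ there is an absolute constant $c$ such that*
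$$\sum_kd(w_{n_k},w_{n_{k+1}})^2\le c\,d(u,p)^2\qquad\text{for all }n_0<n_1<\cdots.$$

*Proof.* Put $M_tx=T(tu\oplus(1-t)x)$ and $\phi_t(x)=(1-t)d(u,x)^2$. Let $0,\bar x,\bar y$ be a Euclidean comparison triangle for $u,x,y$. Then
$$d(M_tx,M_sy)\le\|(1-t)\bar x-(1-s)\bar y\|.$$
The two identities in the proof of Lemma 2.1 now give (2.2) with $b=\tau=1$, and with distances in place of norms of differences.

The proofs of Theorems 3.1 and 3.2 use only (2.2), completeness, the triangle inequality and a fixed point of $M_0$. They therefore apply to the sequence $x_n=Tw_n$, which satisfies $x_{n+1}=M_{\alpha_n}x_n$. Here $p$ replaces $\tilde x$ and $R=d(u,p)$. Thus $V_r(x)\le cR$. Since $d(u,x_n)\le2R$, we also have
$$d(w_0,w_1)\le2R,\qquad d(w_{n+1},w_{m+1})\le d(x_n,x_m)+2R|\alpha_n-\alpha_m|.$$
Hence $V_r(w)\le V_r(x)+4R$. $\square$

Finally, let $X$ be a uniformly convex and uniformly smooth Banach space, with modulus of convexity $\delta_X$ and normalized duality mapping $J$. Here Lemma 2.1 is not available. The implicit net still converges, by Reich's theorem [13], although its limit need not have minimum norm.

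For $0<\varepsilon<1$, uniform smoothness provides $\theta\in(0,1/2]$ such that
$$\|x+\theta y\|^2\le\|x\|^2+2\theta\langle y,Jx\rangle+\frac{\theta\varepsilon^2}8\qquad(\|x\|,\|y\|\le1).\tag{4.1}$$
Put
$$\zeta=\frac{\theta\varepsilon^2}{16},\qquad\eta=\frac\varepsilon4\,\delta_X\Big(\frac\zeta2\Big),\qquad\Phi(\varepsilon)=\Big(1+\Big\lceil\frac2\varepsilon\log\frac1\eta\Big\rceil\Big)2^{\lceil1/\eta\rceil}.$$
Note that $0<\eta\le\zeta$. In the next theorem we normalize the anchor and the diameter.

**Theorem 4.3.** *Let $X$ be uniformly convex and uniformly smooth. Let $C\subset X$ be closed and convex, with $0\in C$ and diameter at most one, and let $T:C\to C$ be nonexpansive. Define*
$$z_\nu=\frac\nu{\nu+1}Tz_\nu\quad(\nu>0),\qquad w_0=0,\quad w_n=\frac n{n+1}Tw_{n-1}.$$
*Then, for $0<\varepsilon<1$,*
$$N_\varepsilon(z)<\Phi(\varepsilon),\qquad N_\varepsilon(w)<\Big(2+\Big\lceil\frac8{\varepsilon^2}\log\frac{34}\varepsilon\Big\rceil\Big)\,\Phi\Big(\frac{\varepsilon^2}{289}\Big).$$

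*Proof.* Put $U=I-T$. For $x,x'\in C$ and $\mu>0$, nonexpansiveness gives
$$\langle Ux-Ux',J(x-x')\rangle\ge0,\qquad\|x-x'\|\le\|x-x'+\mu(Ux-Ux')\|.\tag{4.2}$$
Since $Uz_\nu=-z_\nu/\nu$, the second inequality implies
$$\|z_\nu-z_{\nu'}\|\le1-\nu/\nu'\le\log(\nu'/\nu)\qquad(\nu<\nu').\tag{4.3}$$

*Step 1. A loss of radius.* This step is a finite version of the usual asymptotic center proof of Reich's theorem. For a finite set $Z\subset C$, put
$$\rho(Z)=\min_{y\in C}\max_{z\in Z}\|z-y\|.$$
Let $\mu>0$. Let $Z_1$ and $Z_2$ be nonempty finite sets of points $z_\nu$, with $\nu\le\eta\mu$ in $Z_1$ and $\nu\ge\mu/\eta$ in $Z_2$. Suppose that $\rho:=\rho(Z_1\cup Z_2)\ge\varepsilon/2$. We claim that
$$\min\{\rho(Z_1),\rho(Z_2)\}\le\rho-\eta.\tag{4.4}$$

Let $y\in C$ attain $\rho$. By the contraction principle there is $y'\in C$ with $y'+\mu Uy'=y$. In particular, $\|Uy'\|\le1/\mu$.

Suppose first that $\|y-y'\|\ge\zeta$. For $z=z_\nu\in Z_2$, inequality (4.2) gives
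$$\|y'-z\|\le\|y-z\|+\mu/\nu\le\rho+\eta\le2.$$
By uniform convexity,
$$\Big\|\frac{y+y'}2-z\Big\|\le(\rho+\eta)\big(1-\delta_X(\zeta/2)\big)\le\rho-\eta.$$
Thus $\rho(Z_2)\le\rho-\eta$.

Suppose next that $\|y-y'\|<\zeta$. For $z=z_\nu\in Z_1$, inequality (4.2) gives $\langle z,J(z-y')\rangle\le\nu/\mu\le\eta$. Hence
$$\langle y',J(z-y')\rangle\le\eta-\|z-y'\|^2.$$
By (4.1) and $2\theta\rho^2\ge8\zeta$,
$$\begin{aligned}\|z-(1-\theta)y'\|^2&\le(1-2\theta)(\rho+\zeta)^2+\eta+2\zeta\\&\le\rho^2-3\zeta+\eta\le(\rho-\eta)^2.\end{aligned}$$
Since $(1-\theta)y'\in C$, we get $\rho(Z_1)\le\rho-\eta$. This proves (4.4).

*Step 2. Bisection.* Put $L=1+\lceil2\varepsilon^{-1}\log(1/\eta)\rceil$ and $k=\lceil1/\eta\rceil$. Suppose that the net has a chain of $L2^k$ fluctuations of size $\varepsilon$. Keep every $L$-th one. By (4.3), the parameters of consecutive retained fluctuations are separated by a factor of at least $\eta^{-2}$.

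The endpoints of any nonempty group of these fluctuations form a set of radius between $\varepsilon/2$ and $1$. By (4.4), we can pass from the whole group to its first or its second half and lower the radius by at least $\eta$. After $k$ such steps one fluctuation remains, and its radius is at most $1-k\eta\le0$. This contradiction proves the first assertion.

*Step 3. From the net to the sequence.* We adapt the comparison with a piecewise constant parameter used in Ziliotto's Tauberian theorem [17]. For $k\ge1$ and $\nu>0$,
$$(k+1)\|w_k-z_\nu\|\le k\|w_{k-1}-z_\nu\|+\frac{|k-\nu|}{\nu+1}.$$
Put $a=\varepsilon/17$. Let $\nu_k$ be the largest integer power of $1+a$ not exceeding $k$, and put $y_k=z_{\nu_k}$. For $k\ge2$,
$$(k+1)\|w_k-y_k\|\le k\|w_{k-1}-y_{k-1}\|+k\|y_k-y_{k-1}\|+a.\tag{4.5}$$
Since $k\le2\nu_k$, the indices $k\le n$ with $\nu_k\ne\nu_{k-1}$ have sum at most $2n\sum_{i\ge0}(1+a)^{-i}\le4n/a$.

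Suppose that $n\ge1/a$ and that the net has diameter at most $a^2$ on $[an/2,n]$. Summing (4.5) from $\lceil an\rceil+1$ to $n$, we get
$$(n+1)\|w_n-y_n\|\le3an+4an+an.$$
Thus $\|w_n-y_n\|\le8a$. Since $16a+a^2<\varepsilon$, every $\varepsilon$-fluctuation $n<n'$ of $w$ with $n\ge1/a$ forces an $a^2$-fluctuation of $z$ inside $[an/2,n']$.

It remains to separate these intervals. For $k,h\ge1$,
$$(k+1)\|w_{k+h}-w_k\|\le k\|w_{k+h-1}-w_{k-1}\|+\frac h{k+h+1}.$$
Summation gives, for $n\ge1$,
$$(n+1)\|w_{n+h}-w_n\|\le1+h\log(1+n/h)\le2\sqrt{hn}.$$
Hence every $\varepsilon$-fluctuation $1\le n<n'$ satisfies $n'/n\ge1+\varepsilon^2/4\ge e^{\varepsilon^2/8}$.

Put $L'=2+\lceil8\varepsilon^{-2}\log(2/a)\rceil$, and keep every $L'$-th member of a chain of $\varepsilon$-fluctuations of $w$. The retained pairs satisfy $n\ge1/a$, and their intervals $[an/2,n']$ do not overlap. Their number is therefore less than $\Phi(a^2)$. This proves the second assertion. $\square$

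**Remark 4.4.** Kohlenbach and Sipoş [10] obtained a rate of metastability for Reich's theorem in the same class of spaces. Their rate is defined by recursion in higher types, and they left open whether an ordinary primitive recursive rate exists. For nonexpansive mappings and increasing parameter sequences, Theorem 4.3 and the proof of Corollary 3.5 give such a rate, namely $\tilde g^{(\Phi(\varepsilon))}(0)$.

In $L_p$, $1<p<\infty$, both bounds of Theorem 4.3 are at most $\exp(c_p\varepsilon^{-c_p})$. We do not know whether a polynomial bound holds when $p\ne2$.

## References

[1] J. Avigad and J. Rute, *Oscillation and the mean ergodic theorem for uniformly convex Banach spaces*, Ergodic Theory Dynam. Systems **35** (2015), 1009–1027.

[2] H. Cheval, U. Kohlenbach and L. Leuştean, *On modified Halpern and Tikhonov–Mann iterations*, J. Optim. Theory Appl. **197** (2023), 233–251.

[3] B. Dinis and P. Pinto, *On the convergence of algorithms with Tikhonov regularization terms*, Optim. Lett. **15** (2021), 1263–1276.

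[4] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[5] R. L. Jones, R. Kaufman, J. M. Rosenblatt and M. Wierdl, *Oscillation in ergodic theory*, Ergodic Theory Dynam. Systems **18** (1998), 889–935.

[6] R. L. Jones, I. V. Ostrovskii and J. M. Rosenblatt, *Square functions in ergodic theory*, Ergodic Theory Dynam. Systems **16** (1996), 267–305.

[7] U. Kohlenbach, *On quantitative versions of theorems due to F. E. Browder and R. Wittmann*, Adv. Math. **226** (2011), 2764–2795.

[8] U. Kohlenbach and L. Leuştean, *Effective metastability of Halpern iterates in CAT(0) spaces*, Adv. Math. **231** (2012), 2526–2556.

[9] U. Kohlenbach and P. Safarik, *Fluctuations, effective learnability and metastability in analysis*, Ann. Pure Appl. Logic **165** (2014), 266–304.

[10] U. Kohlenbach and A. Sipoş, *The finitary content of sunny nonexpansive retractions*, Commun. Contemp. Math. **23** (2021), 1950093; arXiv:1812.04940.

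[11] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. **15** (2021), 405–418.

[12] A. Neyman, *Stochastic games and nonexpansive maps*, in: Stochastic Games and Applications, A. Neyman and S. Sorin (eds.), Kluwer, Dordrecht, 2003, pp. 397–415.

[13] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. **75** (1980), 287–292.

[14] S. Takahashi, W. Takahashi and M. Toyoda, *Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces*, J. Optim. Theory Appl. **147** (2010), 27–41.

[15] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math. **58** (1992), 486–491.

[16] Y. Yao, Y.-C. Liou and J.-C. Yao, *Finding the minimum norm common element of maximal monotone operators and nonexpansive mappings without involving projection*, J. Nonlinear Convex Anal. **16** (2015), 835–854.

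[17] B. Ziliotto, *A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games*, Math. Oper. Res. **41** (2016), 1522–1534.
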